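# Second-order necessary conditions for nondominated solutions with $C^{1,1}$ data and self-dual constraint cones

Claude

*Autonomous unpublished manuscript*

*Abstract.* Liu, Neittaanmäki and Křížek proved a second-order multiplier rule without a curvature term for multiobjective programs with $C^{1,1}$ data and polyhedral cones. We study the proper constraint cones $K\subset E_l$ such that this rule holds, for all $C^{1,1}$ data, both for $K$ and for its polar. Such a cone has only countably many faces, and it is polyhedral if $l\leqslant3$. We characterize, in every dimension, the cones that occur as faces of such cones. Each of them is linearly isomorphic to a facet of a self-dual cone for which the rule holds. Hence nonpolyhedral self-dual cones obeying the rule exist exactly when $l\geqslant4$. If only $C^2$ data are admitted, the rule holds even for a self-dual cone in $E_3$ with uncountably many extreme rays.

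*Keywords:* multiobjective programming, second-order optimality conditions, nondominated solutions, self-dual cones, polyhedric sets

*MSC 2020:* 90C29, 90C46, 52A20

## 1. Introduction

A conic constraint often comes with a companion, since the variables of the dual problem lie in the polar cone. It is therefore desirable to have optimality conditions that apply to a cone and to its polar alike. For a self-dual cone, such as the nonnegative orthant, the two requirements coincide.

For polyhedral cones, second-order necessary conditions for nondominated solutions were obtained by Huang [9] for $C^2$ data, and by Liu, Neittaanmäki and Křížek [13, Theorem 3.1] for $C^{1,1}$ data. General convex cones were treated later in [5] and [6]. For these, the second-order inequality may need an additional term expressing the curvature of the constraint cone (see [2], [3], [6], [10]).

The curvature term can be omitted under suitable versions of polyhedricity, a notion due to Mignot [15] and Haraux [7]. Wachsmuth [19, Example 4.24] found a polyhedric set in $E_3$ that is not polyhedral. He showed in [20] that polyhedricity alone is insufficient in the presence of further constraints, and that a stronger assumption suffices.

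We ask the converse question: how far from polyhedral can a proper cone be if the rule of [13] holds for both the cone and its polar? In Section 3 we prove that such a cone has countably many faces and is polyhedral in dimension at most three. Both conclusions fail if the rule is required only for $C^2$ data. Our main result, Theorem 4.1, characterizes the possible faces in every dimension and realizes each as a facet of a self-dual cone obeying the rule. To our knowledge, no nonpolyhedral self-dual cone with this property was known.

We use the notation of [13]. Thus $E_n$ is the Euclidean $n$-space and $E_n^+$ is its nonnegative orthant. The interior and relative interior of a set $C$ are $C^0$ and $\operatorname{ri}C$, and "Co" denotes the convex hull. The polar of a cone $K$ is
$$K^*=\{q\mid q^Ty\leqslant0\ \ \forall y\in K\}.$$
A closed convex cone is *proper* if it has interior points and contains no line. It is *self-dual* if $K^*=-K$. The faces of a proper cone include $\{0\}$ and the cone itself. Standard facts of convex analysis are taken from [17].

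A mapping $L$ is of class $C^{1,1}$ if it has a locally Lipschitz derivative. Following [12] and [13], we denote by $\partial_*^2L(x)(d,d)$ the set of cluster points, as $t\to0^+$, of
$$2t^{-2}\bigl(L(x+td)-L(x)-t\nabla L(x)d\bigr).\tag{1.1}$$

## 2. Auxiliary lemmas

Fix a convex cone $W\subset E_m$ with $W^0\neq\emptyset$ and $W\ne E_m$. None of our results depends on its choice. Let $K\subset E_l$ be a proper cone and let $S\subset E_n$ be open. We consider the problem
$$\min f(x),\qquad x\in\mathscr R=\{x\in S\mid g(x)\in K\}.\tag{2.1}$$
A point $\overline x\in\mathscr R$ is a *local nondominated solution* if no $x\in\mathscr R$ near $\overline x$ satisfies $f(\overline x)-f(x)\in W\setminus\{0\}$.

For a closed convex set $C$ and $y\in C$, the tangent cone $T(C,y)$ is the closure of the cone generated by $C-y$. Put $L=(f,g)$ and
$$D_L(\overline x)=\{d\mid \nabla f(\overline x)d\in-\operatorname{cl}W,\ \ \nabla g(\overline x)d\in T(K,g(\overline x))\}.$$

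We say that $K$ has *property* (SN) if the conclusion of [13, Theorem 3.1] holds for all $n$, $S$ and $f,g\in C^{1,1}(S)$. That is, for every local nondominated solution $\overline x$, every $d\in D_L(\overline x)$ and every $(\varphi,\psi)\in\partial_*^2L(\overline x)(d,d)$, there is $(p,q)\neq0$ with
$$p\in-W^*,\qquad q\in K^*,\qquad p^T\nabla f(\overline x)+q^T\nabla g(\overline x)=0,\tag{2.2}$$
$$q^Tg(\overline x)=p^T\nabla f(\overline x)d=q^T\nabla g(\overline x)d=0,\tag{2.3}$$
$$p^T\varphi+q^T\psi\geqslant0.\tag{2.4}$$

A closed convex set $C$ is called *flat at* $y\in C$ if
$$\lim_{t\to0^+}t^{-2}\operatorname{dist}(y+tv,C)=0\qquad\forall v\in T(C,y).$$
It is *flat* if it is flat at all its points. Replacing the limit by the lower limit defines *weakly flat* sets. Both notions are invariant under linear isomorphisms. A set is flat wherever it coincides locally with a polyhedron, and a cone is flat at the origin.

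For a face $G$ of a proper cone $K$, put $N_K(G)=K^*\cap G^\perp$. We shall often use the formulas
$$T(K,y)=(K^*\cap y^\perp)^*,\qquad T(K^*,q)=(K\cap q^\perp)^*,\tag{2.5}$$
which hold for every closed convex cone. In particular, $T(K,y)=N_K(G)^*$ for $y\in\operatorname{ri}G$. Recall also that a point $q$ of a closed convex cone $N$ lies in $\operatorname{ri}N$ if and only if $N^*\cap q^\perp$ is a subspace. This subspace is then $N^\perp$.

**Lemma 2.1.** *The following statements about closed convex sets hold for flatness, and also for weak flatness (with the lower limit in* (v)*).*

(i) *A set that is flat at one relative interior point of a face is flat at all such points.*

(ii) *If $C$ is flat and a polyhedron $Q$ meets $C^0$, then $C\cap Q$ is flat.*

(iii) *A convex union of two flat sets is flat.*

(iv) *A cone $C$ is flat at a point $y$ with $a^Ty=1$ if its slice $\{z\in C\mid a^Tz=1\}$ is flat at $y$.*

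(v) *The epigraph of a finite convex function $u$ is flat at $(x,u(x))$ if, for every $v$,*
$$\lim_{t\to0^+}t^{-2}\bigl(u(x+tv)-u(x)-tu'(x;v)\bigr)=0.$$

Proof. (i) Two such points $y_0,y$ have the same tangent cone, and $y=\lambda y_0+(1-\lambda)y_1$ for some $y_1\in C$ and $\lambda\in(0,1)$. Hence
$$\operatorname{dist}(y+tv,C)\leqslant\lambda\operatorname{dist}(y_0+\lambda^{-1}tv,C).$$

(ii) Let $C$ contain the closed ball of radius $r$ about $y_0\in Q$. If $v\in T(C\cap Q,y)$, then $y+tv\in Q$ for small $t$. With $\delta=\operatorname{dist}(y+tv,C)$, the point $(r(y+tv)+\delta y_0)/(r+\delta)$ lies in $C\cap Q$, at distance $O(\delta)$ from $y+tv$.

(iii) A vector tangent to the union at $y$ is tangent to one of the two sets that contains $y$.

(iv) If $v\in T(C,y)$, then $v'=v-(a^Tv)y$ is tangent to the slice. Moreover, $y+tv=(1+ta^Tv)(y+\tau v')$ with $\tau=t/(1+ta^Tv)$.

(v) The tangent cone is the epigraph of $u'(x;\cdot)$. $\square$

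Gluing a convex piece to its dual piece is a familiar way to produce self-dual objects (compare [1], [16]). We need the following version.

**Lemma 2.2.** *Let $C\subset E_k\times E_1$ be a proper cone with $E_k^+\times\{0\}\subset C\subset E_{k+1}^+$ and $(0,1)\notin C$. Then*
$$K=C\cup\{(x,s)\in-C^*\mid s\leqslant0\}$$
*is a self-dual cone contained in $E_k^+\times E_1$. If $C$ and $C^*$ are both flat, or both weakly flat, then so is $K$.*

Proof. Write $X'=-X^*$ and $Q=\{(x,s)\mid s\leqslant0\}$. The assumptions give $C\subset C'\subset E_k^+\times E_1$. Together with $(x,s)$, the cone $C$ contains the segment joining this point to $(x,0)$. Therefore
$$(C'\cap Q)'=\operatorname{cl}(C+Q')=C\cup\bigl(E_k^+\times(-\infty,0]\bigr).$$
Intersecting with $C'$, we get $K'=K$. In particular, $K$ is closed and convex.

The vector $(1,\dots,1,0)\in Q$ is strictly positive on $C\setminus\{0\}$, so it is interior to $C'$. The last assertion now follows from Lemma 2.1 (ii), (iii). $\square$

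**Lemma 2.3.** *Let $C=\{y\in Q\mid\sigma(y)\leqslant0\}$, where $Q$ is a polyhedral cone and $\sigma$ is a finite sublinear function. Let $\xi\in C^*$. If $H=C\cap\xi^\perp$ contains a point $y_0$ with $\sigma(y_0)<0$, then $C^*$ is flat at $\xi$.*

Proof. Let $y\in C$. Hoffman's error bound for linear systems [8] gives $y'\in Q\cap\xi^\perp$ with $\|y-y'\|\leqslant c_1|\xi^Ty|$. Thus $\sigma(y')\leqslant c_2|\xi^Ty|$, and
$$y'+c_2|\xi^Ty|\,|\sigma(y_0)|^{-1}y_0\in H.$$
Hence $\operatorname{dist}(y,H)\leqslant c_3|\xi^Ty|$, with constants independent of $y$. For $w\in T(C^*,\xi)=H^*$ we obtain
$$(\xi+tw)^Ty\leqslant(-1+tc_3\|w\|)\,|\xi^Ty|.$$
So $\xi+tw\in C^*$ for all small $t>0$. $\square$

**Lemma 2.4.** *If $N_K(G)^\perp=\operatorname{span}G$ for every face $G$ of a proper cone $K$, then $K$ has countably many faces.*

Proof. The sets $\operatorname{ri}G+\operatorname{ri}N_K(G)$ are nonempty and open. They are pairwise disjoint, since the metric projection onto $K$ maps each of them into the corresponding $\operatorname{ri}G$. $\square$

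## 3. Second-order necessary conditions for a cone and its polar

We first translate (SN) into geometry. The sufficiency statements in the next theorem are known in substance (see [2], [3], [6]), and their proof follows the scheme of [13].

**Theorem 3.1.** *A proper cone $K$ has property* (SN) *if and only if it is flat. If $K$ is weakly flat, then* (SN) *holds for all data of class $C^2$.*

Proof. Let $K$ be flat, let $\overline x,d,(\varphi,\psi)$ be as in (SN), and let (1.1) converge to $(\varphi,\psi)$ along $t_i\to0^+$. Put $a=\nabla f(\overline x)d$, $y=g(\overline x)$ and $v=\nabla g(\overline x)d$. Consider the open convex cones
$$W_1=\{-w-\alpha a\mid w\in W^0,\ \alpha\geqslant0\},\qquad K_1=\{e-\beta y-\beta'v\mid e\in K^0,\ \beta,\beta'\geqslant0\}.$$
Suppose that for some $z$,
$$\nabla L(\overline x)z+\tfrac12(\varphi,\psi)=(-w-\alpha a,\ e-\beta y-\beta'v)\in W_1\times K_1.\tag{3.1}$$
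For $x_i=\overline x+t_id+t_i^2z$ and large $i$ we then have
$$f(x_i)-f(\overline x)=(t_i-\alpha t_i^2)a-t_i^2(w+o(1))\in-W^0,$$
$$g(x_i)=(1-\beta t_i^2)(y+\tau_iv)+t_i^2(e+o(1)),\qquad\tau_i/t_i\to1.$$
Since $\operatorname{dist}(y+\tau_iv,K)=o(t_i^2)$, we get $g(x_i)\in K$. This contradicts the choice of $\overline x$.

Thus the affine set described by the left-hand side of (3.1) misses $W_1\times K_1$. Separation gives a nonzero $(p,q)\in W_1^*\times K_1^*$ satisfying (2.4) and the equation in (2.2). Membership in $W_1^*\times K_1^*$ gives the rest of (2.2) and (2.3).

If $K$ is weakly flat and the data are $C^2$, choose $t_i$ with $\operatorname{dist}(y+2t_iv,K)=o(t_i^2)$. The same argument applies, because (1.1) has a limit and $\operatorname{dist}(y+tv,K)$ is nondecreasing for $t\geqslant0$.

Conversely, suppose that flatness fails at $y$ in a direction $v\in T(K,y)$. Fix $e\in K^0$ and define the finite convex function
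$$\rho(t)=\min\{s\mid y+tv+se\in K\}.$$
There are $c>0$ and $t_i>0$ with $t_{i+1}<t_i/3$ and $\rho(t_i)\geqslant ct_i^2$. Since $v$ is tangent, $\rho(t)\leqslant o(t)$ as $t\to0^+$. Hence $\rho(0)=\rho'_+(0)=0$. It follows that $\rho\geqslant0$ and that $\rho$ is nondecreasing on $[0,\infty)$.

Take a smooth function $\chi$ supported in $(1,3)$ with $0\leqslant\chi\leqslant c=\chi(2)$, and set
$$\theta(t)=\sum_it_i^2\chi(t/t_i).$$
The summands have disjoint supports and uniformly bounded second derivatives. Thus $\theta\in C^{1,1}$, $\theta(0)=\theta'(0)=0$ and $\theta\leqslant\rho$. Fix $w\in W^0$ and put
$$f(x)=(x_2-\theta(x_1))w,\qquad g(x)=y+x_1v+x_2e,\qquad x\in E_2.$$
Feasible points satisfy $x_2\geqslant\theta(x_1)$, so $0$ is nondominated. The direction $d=(1,0)$ lies in $D_L(0)$, and the sequence $2t_i$ yields $(\varphi,\psi)=(-\frac c2w,0)$. Conditions (2.2) and (2.4) force $p=0$. Then $q^Te=0$, so $q=0$. Hence (SN) fails. $\square$

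A flat cone need not be polyhedral. An example is the cone over the convex hull of $(0,0)$ and the points $(2^{-i},8^{-i})$, $i\geqslant 0$. Requiring (SN) also for the polar is much more restrictive.

**Theorem 3.2.** *Let $K\subset E_l$ be a proper cone such that $K$ and $K^*$ have property* (SN)*. Then*
$$T(K,y)\cap q^\perp=T(K\cap q^\perp,y)\qquad\forall y\in K\quad\forall q\in K^*\cap y^\perp,\tag{3.2}$$
*i.e., $K$ is polyhedric. Moreover:*

(i) *If $G$ is a face and $q\in\operatorname{ri}N_K(G)$, then $G=K\cap q^\perp$ and $N_K(G)^\perp=\operatorname{span}G$.*

(ii) *Every $q\in K^*$ lies in $\operatorname{ri}N_K(K\cap q^\perp)$.*

(iii) *The cone $K$ has countably many faces. If $l\leqslant3$, it is polyhedral.*

Proof. Put $H=K\cap q^\perp$. The inclusion $\supset$ in (3.2) is clear. Let $v\in T(K,y)\cap q^\perp$, and let
$$w\in T(H,y)^*=H^*\cap y^\perp=T(K^*,q)\cap y^\perp.$$
By Theorem 3.1 there are points $y+tv+o(t^2)\in K$ and $q+tw+o(t^2)\in K^*$. Their scalar product is nonpositive and equals $t^2w^Tv+o(t^2)$. Hence $w^Tv\leqslant0$, which proves (3.2).

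(i) Take $y\in\operatorname{ri}G$. By (3.2), $T(H,y)=N_K(G)^\perp$ is a subspace. Thus $y\in\operatorname{ri}H$, so $H=G$ and $T(H,y)=\operatorname{span}G$.

(ii) Take $y\in\operatorname{ri}H$. By (3.2), $N_K(H)^*\cap q^\perp$ is a subspace.

(iii) Countability follows from (i) and Lemma 2.4. The case $l\leqslant2$ is trivial, so let $l=3$ and let $G$ be an extreme ray. By (i), $N_K(G)$ is two-dimensional. By (i) and (ii), its two boundary rays expose two distinct two-dimensional faces containing $G$. Hence every extreme point of a compact base of $K$ is isolated. The extreme points of a plane convex body form a compact set, so there are finitely many. $\square$

Consequently, polyhedrality of the constraint cone cannot be relaxed within any class closed under polarity and sections.

**Corollary 3.3.** *Let a class of proper cones be closed under taking polars and under taking sections by subspaces that meet the interior. If all its members have property* (SN)*, then all are polyhedral.*

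Proof. The three-dimensional sections are polyhedral by Theorem 3.2. By Klee's theorem [11], a convex body is a polytope if all its plane sections through a fixed interior point are polygons. Apply this to a base of the cone. $\square$

The proof of (3.2) uses both cones at the same values of $t$. This is possible because (SN) concerns every element of $\partial_*^2L(\overline x)(d,d)$. The next theorem shows that $C^2$ data would not suffice.

**Theorem 3.4.** *There is a self-dual cone in $E_3$ with uncountably many extreme rays for which* (SN) *holds for all data of class $C^2$.*

Proof. Choose positive numbers with $\alpha_0=\beta_0=2$, $\alpha_{i+1}\leqslant\alpha_i/8$ and $\beta_{i+1}\leqslant\beta_i/8$, such that $\beta_i/\alpha_i\to0$ along even $i$ and $\alpha_i/\beta_i\to0$ along odd $i$.

Start with the rectangle $[-1,1]^2$ of generation $0$. In each rectangle of generation $i$, place two axis-parallel rectangles of width $\alpha_{i+1}$ and height $\beta_{i+1}$, centred at the trisection points of its rising diagonal. Join the following pairs of corners, each by one horizontal and one vertical segment:

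- the lower left corners of the parent and the first child;
- the upper right corner of the first child and the lower left corner of the second;
- the upper right corners of the second child and the parent.

Let $Z$ be the Cantor set of points lying in rectangles of all generations. Together with the segments, it forms a monotone curve $\Gamma$ from $(-1,-1)$ to $(1,1)$.

Extended by horizontal rays, $\Gamma$ is the graph of the subdifferential of a convex $1$-Lipschitz function $u$. We normalize $u$ so that $u<0$ on $[-1,1]$. Extended by vertical rays, and with the coordinates interchanged, $\Gamma$ is the graph of the subdifferential of
$$\hat u(\xi)=\max_{|x|\leqslant1}\,(\xi x-u(x)).$$

Let $x$ be the abscissa of a point of $Z$. It is more than $\alpha_i/4$ away from both vertical sides of the corresponding rectangle of generation $i$. For $t=\alpha_i/4$ we get
$$0\leqslant u(x\pm t)-u(x)-tu'(x;\pm1)\leqslant\beta_it,$$
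which is $o(t^2)$ along even $i$. Near any other $x$, the function $u$ is piecewise affine. So the epigraph of $u$ is weakly flat. The odd generations give the same conclusion for $\hat u$.

Let $B=\{(x,\eta)\mid |x|\leqslant1,\ u(x)\leqslant\eta\leqslant0\}$, and let $C$ be the cone generated by $\{1\}\times B$. It is weakly flat by Lemma 2.1. Its polar is
$$C^*=\{(\sigma,\xi,\zeta)\mid\sigma+h_B(\xi,\zeta)\leqslant0\},$$
where $h_B$ is the support function of $B$. The slice $\zeta=-1$ is given by $\sigma\leqslant-\hat u(\xi)$, so $C^*$ is weakly flat where $\zeta<0$. For $\zeta>-|\xi|$, the value $h_B(\xi,\zeta)$ is attained at one of the four points $(\pm1,0)$, $(\pm1,u(\pm1))$. Hence $C^*$ is locally polyhedral at its remaining nonzero points.

The map $(\tau,x,\eta)\mapsto(\tau+x,\tau-x,-\eta)$ puts $C$ in the position required by Lemma 2.2. We obtain a weakly flat self-dual cone that coincides with the image of $C$ where $s>0$. The function $u$ is not affine near the abscissa of any point of $Z$, so this cone has uncountably many extreme rays. Theorem 3.1 completes the proof. $\square$

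## 4. Second-order necessary conditions for self-dual cones with a prescribed face

For a proper cone $F\subset E_k$, write $N(G)=N_F(G)$ and
$$U=\bigcup\{\operatorname{ri}N(G)\mid G\text{ is a face of }F\}.$$
This is the cone of nondegenerate normals of $F$. It contains $0$ and $(F^*)^0$. We consider three conditions:

(a) $T(F,z)\cap q^\perp=T(G,z)$ for every face $G$, every $z\in G$ and every $q\in\operatorname{ri}N(G)$;

(b) $U$ is convex;

(c) $F^*$ is flat at every point of $U$.

They are invariant under linear isomorphisms. Taking $z=0$ and $z\in\operatorname{ri}G$ in (a), we obtain
$$F\cap q^\perp=G\quad\forall q\in\operatorname{ri}N(G),\qquad N(G)^\perp=\operatorname{span}G.\tag{4.1}$$
Given (4.1), condition (a) is tangential exposure in the sense of [18].

**Theorem 4.1.** *For a proper cone $F\subset E_k$, the following are equivalent.*

(i) *$F$ is linearly isomorphic to a face of a proper cone $K$, of any dimension, such that $K$ and $K^*$ have property* (SN)*.*

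(ii) *$F$ is linearly isomorphic to a facet of a self-dual cone in $E_{k+1}$ with property* (SN)*.*

(iii) *$F$ satisfies* (a), (b) *and* (c)*.*

Proof. By Theorem 3.1 we may replace (SN) by flatness. Then (ii) clearly implies (i).

Assume (i). Regard $F$ as a face of $K$, and take $F^*$ and $N(G)$ within $E=\operatorname{span}F$. Let $\pi$ be the orthogonal projection onto $E$, and fix $q_F\in\operatorname{ri}N_K(F)$. For a face $G$ of $F$ and $y\in\operatorname{ri}G$, Theorem 3.2 gives
$$T(F,y)\subset T(K,y)\cap E\subset T(K,y)\cap q_F^\perp=T(F,y).$$
Taking polars in $E$, we find $N(G)=\operatorname{cl}\pi N_K(G)$. Hence
$$\operatorname{ri}N(G)=\pi(\operatorname{ri}N_K(G)).\tag{4.2}$$
If $\xi\in K^*$, then $\xi+q_F$ has the same projection as $\xi$ and exposes a face of $F$. By Theorem 3.2 (ii) and (4.2), $\pi\xi\in U$. Thus $U=\pi K^*$, which proves (b).

Now write $q\in\operatorname{ri}N(G)$ as $\pi\xi$ with $\xi\in\operatorname{ri}N_K(G)$. For $z\in G$ we have
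$$T(G,z)\subset T(F,z)\cap q^\perp\subset T(K,z)\cap\xi^\perp=T(G,z),$$
which is (a). Every $w\in T(F^*,q)$ is nonpositive on $G$, so it lies in $T(K^*,\xi)$. Therefore
$$\operatorname{dist}(q+tw,F^*)\leqslant\operatorname{dist}(\xi+tw,K^*)=o(t^2),$$
which is (c).

It remains to prove that (iii) implies (ii). We shall construct a sublinear function vanishing exactly on $F$. It must grow slowly enough for its epigraph to be flat, and fast enough for the polar to be flat.

We may assume that $F\setminus\{0\}\subset(E_k^+)^0$. By (4.1) and Lemma 2.4, the faces of $F$ can be listed, possibly with repetitions, as $G_1=\{0\},G_2,\dots$. Choose $z_i\in\operatorname{ri}G_i$ and $e\in(F^*)^0$. Choose also a sequence $q_j\in U$ containing a dense subset of each $\operatorname{ri}N(G_i)$. The construction has six steps.

**1) A common modulus.** Suppose that $q_j^Tz_i=0$. For $p\in F^*$ and $v\in T(F,z_i)$,
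$$p^T(z_i+v)=p^Tz_i+q_j^Tv+(p-q_j)^Tv,\tag{4.3}$$
and the first two terms on the right are nonpositive. Let $\omega_{ij}(\rho)$ be the supremum of
$$\frac{\max\{0,\,p^T(z_i+v)\}}{\|p-q_j\|\,\|v\|}$$
over such $p,v$ with $0<\|p-q_j\|\leqslant\rho$ and $0<\|v\|\leqslant\rho$. Then $\omega_{ij}$ is nondecreasing and at most $1$.

We claim that $\omega_{ij}(\rho)\to0$ as $\rho\to0^+$. Otherwise the quotient stays above some $\kappa>0$ along a sequence with $p\to q_j$ and $v\to0$. By (4.3), both $|p^Tz_i|$ and $|q_j^Tv|$ are then at most $\|p-q_j\|\|v\|$. Along a subsequence, the normalized vectors $p-q_j$ and $v$ converge to vectors
$$\overline w\in T(F^*,q_j)\cap z_i^\perp,\qquad\overline v\in T(F,z_i)\cap q_j^\perp,\qquad\overline w^T\overline v\geqslant\kappa.$$
Put $G=F\cap q_j^\perp$. Condition (a) gives $\overline v\in T(G,z_i)$, while (2.5) gives $\overline w\in T(G,z_i)^*$. This is a contradiction.

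The sum $\sum2^{-i-j}\omega_{ij}$ over these pairs is bounded, nondecreasing and tends to $0$ at $0$. Let $\varepsilon$ be a continuous, strictly increasing majorant of it with $\varepsilon(0)=0$.

**2) A sublinear function vanishing on $F$.** Put
$$M_j=\{p+\varepsilon(r)r^2e\mid p\in F^*,\ r=\|p-q_j\|\leqslant1\}.$$
This is a compact subset of $(F^*)^0\cup\{q_j\}\subset U$ containing $q_j$. Let $h_j$ be the support function of $M_j\cup\{0\}$. We show that, for all $i$ and $j$,
$$\sup\{h_j(z_i+v)\mid v\in T(F,z_i),\ \|v\|\leqslant s\}=o(s^2).\tag{4.4}$$

If $z_i=0$, the supremum is zero. If $q_j^Tz_i<0$, every element of the compact set $M_j$ is negative at $z_i$, so the supremum is zero for small $s$.

In the remaining case, $e^T(z_i+v)\leqslant-c<0$ for small $s$. By Step 1,
$$(p+\varepsilon(r)r^2e)^T(z_i+v)\leqslant2^{i+j}\varepsilon(\max\{r,s\})\,rs-c\,\varepsilon(r)r^2.$$
The right-hand side can be positive only if $r\leqslant c's$, where $c'=\max\{1,2^{i+j}/c\}$. It is then at most $2^{i+j}c'\varepsilon(c's)s^2$. This proves (4.4).

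By (4.4) we can choose $\lambda_j>0$ so small that $\lambda_jM_j$ lies in the ball of radius $1/j$ about the origin and
$$\lambda_jh_j(z_i+v)\leqslant\|v\|^2/j\qquad\text{for } i\leqslant j,\quad v\in T(F,z_i),\quad\|v\|\leqslant1.$$
The set
$$M=\operatorname{Co}\Bigl(\{0\}\cup\bigcup_j\lambda_jM_j\Bigr)$$
is compact, and $M\subset U$ by (b). A relatively open convex set is the convex hull of any of its dense subsets. Hence $M$ generates the whole cone $U$. Its support function $h=\sup_j\lambda_jh_j$ is therefore nonnegative and vanishes exactly on $F$. By (4.4) and the choice of $\lambda_j$,
$$h(z_i+tv)=o(t^2)\qquad\forall v\in T(F,z_i).\tag{4.5}$$

**3) A locally polyhedral modification.** We use a dilation device from the theory of polyhedral norms (compare [4]). For $\nu=1,2,\dots$, choose a finite set $A_\nu\subset M$ that contains a $\nu^{-2}$-net of each set $M\cap G_i^\perp$, $i\leqslant\nu$. Put
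$$\widetilde M=\operatorname{Co}\Bigl(M\cup\bigcup_\nu(1+\nu^{-1})A_\nu\Bigr).$$
This set is compact, and $M\subset\widetilde M\subset2M\subset U$. Its support function $\tilde h$ satisfies $h\leqslant\tilde h\leqslant2h$.

Let $\sigma_\mu$ be the support function of $M\cup\bigcup_{\nu\geqslant\mu}(1+\nu^{-1})A_\nu$. Then, for each $\mu$,
$$\tilde h=\max\{\sigma_\mu,\ \text{finitely many linear forms}\},\qquad\sigma_\mu\leqslant(1+\mu^{-1})h.\tag{4.6}$$
The derivatives $h'(z_i;\cdot)$ and $\tilde h'(z_i;\cdot)$ are the support functions of $M\cap G_i^\perp$ and $\widetilde M\cap G_i^\perp$. If $a>0$, then $(1+\nu^{-1})(a-\nu^{-2}\|v\|)>a$ for large $\nu$. Consequently,
$$h'(z_i;v)>0\quad\Longrightarrow\quad\tilde h'(z_i;v)>h'(z_i;v).\tag{4.7}$$
For $i=1$ this says that $\tilde h>h$ outside $F$.

Let $K_0=\{(x,\eta)\mid\eta\geqslant\tilde h(x)\}$. Its polar is generated by $\widetilde M\times\{-1\}$.

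**4) The cone $K_0$ is flat.** By (4.6) and (4.7), $\tilde h$ is locally a maximum of finitely many linear forms outside $F$. By Lemma 2.1 (i), (v), it remains to examine $\tilde h(z_i+tv)$.

If $v\in T(F,z_i)$, this is $o(t^2)$ by (4.5). If $v\notin T(F,z_i)=N(G_i)^*$, some element of $\operatorname{ri}N(G_i)$ is positive at $v$. Hence $h'(z_i;v)>0$. By (4.7) there is $\mu$ such that
$$\tilde h(z_i+tv)>(1+\mu^{-1})h(z_i+tv)$$
for all small $t>0$. Now (4.6) gives
$$\tilde h(z_i+tv)=t\,\tilde h'(z_i;v)\quad\text{for small }t>0,\qquad\text{if }v\notin T(F,z_i).\tag{4.8}$$
Thus $K_0$ is flat.

**5) A truncation with flat polar.** Let $\ell(x)=\delta(x_1+\dots+x_k)$, with $\delta$ so large that $\tilde h<\ell$ on $E_k^+\setminus\{0\}$. Put
$$C=\{(x,\eta)\mid x\in E_k^+,\ \tilde h(x)\leqslant\eta\leqslant\ell(x)\}.$$
This proper cone is flat by Lemma 2.1 (ii). We prove that $C^*$ is flat at each of its points $\xi$. Let $H=C\cap\xi^\perp$. If $H=\{0\}$, then $\xi$ is interior to $C^*$ and there is nothing to prove.

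Suppose that $H$ contains a point $(x_0,\eta_0)$ with $\eta_0>0$. Then $h(x_0)<\eta_0$, because either $h(x_0)=0$ or $h(x_0)<\tilde h(x_0)$. So $\sigma_\mu(x_0)<\eta_0$ for some $\mu$. By (4.6), Lemma 2.3 applies with $\sigma(x,\eta)=\sigma_\mu(x)-\eta$.

There remains the case $\{0\}\neq H\subset F\times\{0\}$. The cones $C$ and $K_0$ coincide near the nonzero points of $F\times\{0\}$. By convexity, $\xi\in K_0^*$ and $K_0\cap\xi^\perp=H$. Since $K_0^*\subset C^*$ and both have the tangent cone $H^*$ at $\xi$, it suffices to show that $K_0^*$ is flat at $\xi$.

After scaling, $\xi=(b,-1)$ with $b\in\widetilde M\subset U$. Thus $b\in\operatorname{ri}N(G_i)$ for some $i$, and $H=G_i\times\{0\}$ by (4.1). We claim that
$$\xi\in\operatorname{ri}(K_0^*\cap H^\perp).\tag{4.9}$$
It is enough to show that $b$ is interior to $\widetilde M\cap G_i^\perp$ relative to $G_i^\perp$. If it is not, a supporting hyperplane gives a nonzero $v\in G_i^\perp$ with $b^Tv=\tilde h'(z_i;v)\geqslant0$.

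- If $b^Tv=0$, then $v\in N(G_i)^*\cap b^\perp=\operatorname{span}G_i$ by (4.1). This forces $v=0$.
- If $b^Tv>0$, then (4.8) shows that $(z_i+tv,\,tb^Tv)\in H$ for small $t>0$. This contradicts $H\subset F\times\{0\}$.

So (4.9) holds.

Choose $j$ with $q_j\in\operatorname{ri}N(G_i)$, and put $b_0=\frac12\lambda_jq_j$ and $\xi_0=(b_0,-1)\in K_0^*$. If $(x,\eta)\in K_0\cap\xi_0^\perp$, then $\eta\geqslant\tilde h(x)\geqslant2b_0^Tx=2\eta$, so $\eta=0$. Hence $K_0\cap\xi_0^\perp=H$, and the proof of (4.9) applies to $\xi_0$ as well. By Lemma 2.1 (i), we only need flatness at $\xi_0$.

Let $(w,\tau)\in T(K_0^*,\xi_0)=G_i^*\times E_1$. Since $G_i^*=T(F^*,q_j)$, condition (c) supplies points
$$q_j+2\lambda_j^{-1}tw+o(t^2)\in F^*.$$
The correction $\varepsilon(r)r^2e$ is $o(t^2)$ for these points, so $M_j$ also contains points of this form. Therefore $(b_0+tw+o(t^2),-\frac12)\in K_0^*$. For small $t$ we may add $(0,-\frac12+t\tau)\in K_0^*$, obtaining
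$$\xi_0+t(w,\tau)+o(t^2)\in K_0^*.$$
Hence $C^*$ is flat.

**6) Gluing.** The map $(x,\eta)\mapsto(x,\ell(x)-\eta)$ sends $C$ to
$$\{(x,s)\mid x\in E_k^+,\ 0\leqslant s\leqslant\ell(x)-\tilde h(x)\}.$$
Lemma 2.2 extends this cone to a flat self-dual cone $K\subset E_k^+\times E_1$ by adding points with $s\leqslant0$. On $K$ we have $s\leqslant\ell(x)$, with equality exactly on $\{(x,\ell(x))\mid x\in F\}$. This is the required facet. $\square$

For three-dimensional faces, the criterion takes a simple form.

**Corollary 4.2.** *A proper cone $F\subset E_3$ has the equivalent properties of Theorem* 4.1 *if and only if each of its extreme rays lies in at least two supporting planes.*

Proof. The condition says that $\dim N(G)=2$ for every extreme ray $G$. It is necessary by (4.1). Assume now that it holds.

Condition (a) is immediate for $G=\{0\}$ and $G=F$. For an extreme ray it follows from $N(G)^\perp=\operatorname{span}G$. If $\dim G=2$, the only nontrivial case is a point $z\neq0$ on a boundary ray of $G$. There $T(F,z)$ is a wedge smaller than a half-space, and its intersection with $\operatorname{span}G$ is the half-plane $T(G,z)$. So (a) holds.

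A point of $F^*\setminus U$ lies on a boundary ray of a two-dimensional face $N(G)$, and hence on an extreme ray of $F^*$. Removing extreme rays while keeping the origin preserves convexity. This gives (b).

Finally, a nonzero point of $U$ is interior to $F^*$, or relatively interior to a two-dimensional face of $F^*$, or normal to a two-dimensional face $G$ of $F$. In the last case it lies in the two facets of $F^*$ corresponding to the boundary rays of $G$. In each case $F^*$ is locally polyhedral there, which gives (c). $\square$

**Corollary 4.3.** *A nonpolyhedral self-dual cone in $E_l$ with property* (SN) *exists if and only if $l\geqslant4$. Moreover, every countably infinite compact metric space is homeomorphic to a set of extreme rays of such a cone in $E_4$.*

Proof. The restriction $l\geqslant4$ follows from Theorem 3.2.

By the Mazurkiewicz–Sierpiński theorem [14], every countably infinite compact metric space is homeomorphic to a compact well-ordered set $X\subset[0,1]$. Let $F$ be generated by the vectors $(1,t,t^2)$, $t\in X$. These vectors span precisely its extreme rays.

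At each point $(t,t^2)$, $t\in X$, the base of $F$ has two supporting lines. One is the tangent to the parabola. The other is the chord to the next point of $X$, or to the first point if $t=\max X$. Corollary 4.2 now gives the required cone in $E_4$. Its product with $E_{l-4}^+$ is flat, self-dual and nonpolyhedral. $\square$

Remark 4.4. The cone $F$ in the last proof is not even weakly flat. At an accumulation point of $X$, one direction of the tangent to the parabola is tangent to the base, and the distance to the base grows at least quadratically along it. Thus the rule of [13] can hold on a self-dual cone although it fails on one of its facets, regarded as a cone in its own span.
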